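\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\Ind}{\mathbb{I}}

\title{A short proof of the double stopping theorem\\ for the anglers' fishing problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An angler may fish until a fixed deadline, and his catches form renewal--reward
processes. He chooses one moment to change his method and a second one to leave.
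Karpowicz and Szajowski obtained the optimal moments as limits of rules that are
optimal when the number of catches is limited. We give a short, self-contained
proof of their theorem. The least optimal waiting time is nondecreasing in the
number of catches allowed, and almost surely no catch occurs exactly when the
limiting wait runs out. Bounded convergence then finishes the argument, with no
generator, Dynkin formula, fixed point theorem or derivative of a value function.
We assume that the holding times have continuous distribution functions, and that
the pay-off is bounded, measurable, continuous in the two decision times and never
worse than the penalty for missing the deadline. The original recursion for the
first moment follows one rod. We prove it when the pay-off depends on the first
period through that rod only. With a larger state, the same proof covers pay-offs
that depend on both rods.
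\end{abstract}

\section{Introduction}

In a fishing problem the catches come at random moments, time is costly, and one
must decide when to leave. The problem goes back to Starr~\cite{St} and Starr and
Woodroofe~\cite{SW}; Ferguson~\cite{Fe} surveys its variants. Karpowicz and
Szajowski~\cite{KS08,KS} studied a version with a deadline $t_0$ and a change of
place or method, which is a double stopping problem in the sense of
Haggstrom~\cite{Ha}. The main results of~\cite{KS}, Theorems~2 and~4 there, make
the same assertion about each of the two decisions. The rules that are optimal
when only $K$ catches are allowed converge almost surely as $K\to\infty$, their
limit is optimal among all stopping times, and its conditional pay-off is the
limit of a recursion.

The proof in~\cite{KS} follows Ferenstein and Sieroci\'nski~\cite{FS}. It derives
equations for essential suprema, rewrites them with hazard rates, applies the
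contraction principle, and passes to the limit by Dynkin's formula. To repeat
these steps for the first decision, it uses bounded one-sided derivatives of the
value of the second. Our proof has three steps.
\begin{enumerate}
\item One telescoping sum solves the problem with $K$ catches
(Theorem~\ref{th:finite}).
\item The least optimal waiting times are monotone in the number of catches left
(Lemma~\ref{le:mono}). It follows that the rules and their pay-offs converge along
almost every path (Theorem~\ref{th:infinite}).
\item The first decision is another instance of the same problem, provided that
the value of the second is continuous in the moment of the change. Starting the
same catches at two nearby moments shows that it is (Lemma~\ref{le:cont}).
\end{enumerate}
The holding times need only have continuous distribution functions. The densities
and the condition $F(t_0)<1$ assumed in~\cite{KS} are not used, and neither is the
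differentiability of the costs.

Several ingredients are classical. The description of stopping times by waiting
times is in Br\'emaud~\cite{Br} and Davis~\cite{Da}; we include a proof. The
one-jump recursion is that of Gugerli~\cite{Gu}, see also~\cite{Da,SDG}, and
Boshuizen and Gouweleeuw~\cite{BG} treat semi-Markov processes. The closest
argument outside the fishing literature that we know is by B\"auerle and
Popp~\cite{BP}, for one stop of a continuous-time Markov chain. They solve the
truncated problems through the theory of Markov decision processes, and then
verify a maximizer of the limit equation by a telescoping argument. The comparison
of maximizers in Lemma~\ref{le:mono} is the increasing differences argument of
Topkis~\cite{To}. For the reduction of two stops to one, see~\cite{Ha} and
Kobylanski, Quenez and Rouy-Mironescu~\cite{KQR}. General theory~\cite{KQ} gives
the existence of optimal times, but the theorem at hand also asks for the
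recursion and for the convergence of the truncated rules. Our contribution is the
use of steps 2 and 3 in place of the analytic part of~\cite{KS}. None of the cited
results is used in the proof.

Three points in the statements of~\cite{KS} have to be made precise. First, the
bound $\tau\le t_0$ for a rule that starts at the $n$-th catch refers to the event
that this catch occurs by $t_0$. Second, the maximizers that define the rules are
not specified there, and an arbitrary choice need not converge
(Example~\ref{ex:ties}). We take the least ones, and show that any other
convergent choice works too (Remark~\ref{re:choice}). Third, the recursion given
there for the first period involves rod~1 only, and it can fail when rod~2
contributes to the pay-off (Example~\ref{ex:rods}). Theorem~\ref{th:first} proves
it when rod~2 does not contribute, and gives a recursion that is valid in general.

\subsection{The angler's expedition}

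For $k=1,2,3$, let $S^k_1,S^k_2,\dots$ be positive holding times with a continuous
distribution function $F_k=1-\bar F_k$, and let $X^k_1,X^k_2,\dots\ge0$ be the
values of the fish, with distribution function $H_k$. All these variables are
independent. Put
\[
T^k_n=S^k_1+\dots+S^k_n,\qquad N_k(t)=\max\{n\ge0:T^k_n\le t\},\qquad
M^k_t=\sum_{n=1}^{N_k(t)}X^k_n .
\]
Rods 1 and 2 are used from time $0$. Method 3 replaces them at the moment of the
change, when its clock starts. We discard the null event on which some $N_k$
explodes or the two rods catch at the same moment. The result of the first period
at time $s$ is $\pi_s=(M^1_s,M^2_s,\mathfrak z_s)$, where $\mathfrak z_s$ is the
rod of the latest catch ($\mathfrak z_s=1$ before any catch). An angler who
changes at $s$ and leaves at $t\ge s$ receives
\[
Z(s,t)=\begin{cases}
w(\pi_s,s,M^3_{t-s},t)&\text{if }t\le t_0,\\
-C&\text{if }t>t_0.
\end{cases}
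\]
Throughout, \emph{$w$ is a bounded Borel function, $w\ge-C$, and
$(s,t)\mapsto w(p,s,a,t)$ is continuous on $\{0\le s\le t\le t_0\}$ for all $p$
and $a$.} This includes the pay-off of~\cite{KS}, where for $p=(m_1,m_2,i)$
\[
w(p,s,a,t)=g^\fa(p,s)-c^\fa(s)+g^\fb(p,s,m_1+m_2+a,t)-c^\fb(t-s),
\]
the utilities $g$ and the costs $c$ are nonnegative, bounded and continuous, and
$C$ is the sum of the bounds on the costs.

\section{The optimization problem}

\subsection{Filtrations and Markov moments}

One definition describes both periods of the expedition.

\begin{definition}
A \emph{stream} consists of a $\sigma$-field $\cH_0$ and random elements
$\xi_n=(Y_n,T_n)$, $n\ge0$, of $E\times[0,\infty)$, where $E$ is a Borel subset of
a Euclidean space and $\xi_0$ is $\cH_0$-measurable. With
$\cH_n=\cH_0\vee\sigma(\xi_1,\dots,\xi_n)$ and $S_{n+1}=T_{n+1}-T_n$, we require:
\begin{itemize}
\item[(A1)] $S_{n+1}>0$ for all $n$, and $T_n\to\infty$;
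\item[(A2)] given $\cH_n$, the pair $(Y_{n+1},S_{n+1})$ has law $Q(\xi_n;\cdot)$,
where $Q$ is a fixed probability kernel to $E\times(0,\infty)$ whose second
marginal has no atoms.
\end{itemize}
Its filtration $\cG_t$ is generated by $\cH_0$ and the events $B\cap\{T_i\le t\}$
with $B\in\cH_i$, $i\ge1$.
\end{definition}

We take all stopping times to be finite. Nothing is lost, since every time beyond
$t_0$ pays $-C$.

Fix $n$. A \emph{plan} is a sequence $R=(R_i)_{i\ge n}$ of $\cH_i$-measurable
variables with $0\le R_i\le(t_0-T_i)^+$. It tells the angler to wait for a time
$R_i$ after the $i$-th catch, and to stop if no new fish has come. He therefore
stops at
\[
\tau(R)=T_\eta+R_\eta,\qquad \eta=\min\{i\ge n:R_i<S_{i+1}\}.
\]
The index $\eta$ is finite, because $R_i=0$ when $T_i>t_0$. Note that
$T_\eta\le\tau(R)<T_{\eta+1}$.

\begin{lemma}\label{le:plan}
The times $\tau(R)$ are exactly the $(\cG_t)$-stopping times $\tau$ with
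$T_n\le\tau\le t_0\vee T_n$.
\end{lemma}

\begin{proof}
If $\eta>n$, then $0<S_\eta\le R_{\eta-1}$, so $T_\eta\le t_0$. Hence
$\tau(R)\le t_0\vee T_n$ in all cases. Also
\[
\{\tau(R)\le t\}=\bigcup_{i\ge n}
\bigl(\{T_i+R_i\le t\}\setminus\{T_{i+1}\le T_i+R_i\le t\}\bigr),
\]
and every set in braces on the right is a generator of $\cG_t$.

Conversely, let $\tau$ be such a stopping time. On $\{T_i\le q<T_{i+1}\}$ every
generator of $\cG_q$, and hence every event of $\cG_q$, coincides with an event of
$\cH_i$. For rational $q\ge0$ choose $A_{i,q}\in\cH_i$ that coincides there with
$\{\tau<q\}$, and define the $\cH_i$-measurable variable
\[
\rho_i(\omega)=\inf\{q\in\mathbb Q:\ q\ge T_i(\omega),\ \omega\in A_{i,q}\},
\qquad \inf\emptyset=\infty .
\]
A rational $q\in[T_i,T_{i+1})$ belongs to this set exactly when $q>\tau$. Thus
$\rho_i=\tau$ if $T_i\le\tau<T_{i+1}$, and $\rho_i\ge T_{i+1}$ if
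$\tau\ge T_{i+1}$. Put $R_i=((\rho_i\wedge t_0)-T_i)^+$. On $\{T_n\le t_0\}$ we
have $\tau\le t_0$, so the same two statements hold for $T_i+R_i$, and
$\tau(R)=\tau$. On $\{T_n>t_0\}$ both times equal $T_n$.
\end{proof}

\subsection{The two decisions}

Let $\cF_t$ be generated by the catches of rods 1 and 2 up to time $t$, and let
$\cT$ be the set of $(\cF_t)$-stopping times. After a change at $\sigma\in\cT$ the
angler observes the stream
\begin{equation}\label{eq:second}
\cH_0=\cF_\sigma,\qquad T_n=\sigma+T^3_n,\qquad
Y_n=(\pi_\sigma,\ \sigma,\ X^3_1+\dots+X^3_n).
\end{equation}
Method 3 is independent of $\cF_\sigma$, so (A2) holds with $Q((p,s,a),t;\cdot)$
the law of $((p,s,a+X^3_1),S^3_1)$. Let $\cT^\sigma$ be the set of stopping times
$\tau\ge\sigma$ of this stream. The problem is to maximize $\bE Z(\sigma,\tau)$
over $\sigma\in\cT$ and $\tau\in\cT^\sigma$.

\section{Construction of the optimal second stopping time}

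We work with an arbitrary stream, so that the results apply to the first period as
well. A \emph{reward} is a bounded Borel function $v\ge-C$ on $E\times[0,\infty)$
such that $v(y,\cdot)$ is continuous on $[0,t_0]$ and equals $-C$ on
$(t_0,\infty)$. Stopping at $t\ge T_0$ pays
\[
W(t)=v(Y_i,t)\qquad\text{for }T_i\le t<T_{i+1}.
\]
Replacing a stopping time $\tau\ge T_n$ by $\tau\wedge(t_0\vee T_n)$ does not
decrease $W(\tau)$. By Lemma~\ref{le:plan}, it is therefore enough to consider
plans.

\subsection{Fixed number of catches}

For a bounded Borel function $\delta$ and $0\le r\le(t_0-t)^+$, put
\[
\kappa_\delta(y,t,r)=\int\Bigl[v(y,t+r)\,\Ind_{\{z>r\}}
+\delta(y',t+z)\,\Ind_{\{z\le r\}}\Bigr]\,Q(y,t;dy',dz).
\]
This is the mean pay-off from waiting for at most $r$, if the state after a new
catch is valued by $\delta$. Define
\begin{equation}\label{eq:rec}
\gamma_0=v,\qquad
\gamma_j(y,t)=\max_{0\le r\le(t_0-t)^+}\kappa_{\gamma_{j-1}}(y,t,r)\quad(j\ge1).
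\end{equation}
Let $r_j(y,t)$ be the least maximizer in~\eqref{eq:rec}, and let $r_0=0$.

\begin{lemma}\label{le:mono}
The functions $\gamma_j$ and $r_j$ are well defined and Borel, and
$|\gamma_j|\le\sup|v|$. Both sequences are nondecreasing in $j$.
\end{lemma}

\begin{proof}
The function $\kappa_\delta$ is Borel. It is continuous in $r$ by bounded
convergence, since the law of $z$ has no atoms. So the least maximizer exists. A
maximum over $[0,b]$ is then a supremum over rational multiples of $b$, which
shows inductively that $\gamma_j$ is Borel. So is $r_j$, because $r_j\le b$
exactly when the maximum over $[0,b\wedge(t_0-t)^+]$ equals $\gamma_j$. The bound
on $\gamma_j$ follows by induction.

Taking $r=0$ gives $\gamma_1\ge\gamma_0$. Since $\kappa_\delta$ is monotone in
$\delta$, we get $\gamma_j\ge\gamma_{j-1}$ for all $j\ge1$. Fix $(y,t)$ and
$j\ge1$. The difference
\[
\kappa_{\gamma_j}(r)-\kappa_{\gamma_{j-1}}(r)
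=\int(\gamma_j-\gamma_{j-1})(y',t+z)\,\Ind_{\{z\le r\}}\,Q(y,t;dy',dz)
\]
is thus nondecreasing in $r$. For $r<r_j$ we have
$\kappa_{\gamma_{j-1}}(r)<\kappa_{\gamma_{j-1}}(r_j)$, and adding the difference
gives $\kappa_{\gamma_j}(r)<\kappa_{\gamma_j}(r_j)$. Hence $r_{j+1}\ge r_j$.
\end{proof}

For $n\le K$, let $\tau_{n,K}$ be the stopping time of the plan
$R_i=r_{(K-i)^+}(\xi_i)$, $i\ge n$. As $R_K=0$, we have
$T_n\le\tau_{n,K}\le T_K$.

\begin{theorem}\label{th:finite}
For any stream and reward, and every stopping time $\tau$ with
$T_n\le\tau\le T_K$,
\[
\bE[W(\tau)\mid\cH_n]\le\gamma_{K-n}(\xi_n)=\bE[W(\tau_{n,K})\mid\cH_n]
\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
We may assume that $\tau=\tau(R)$ for a plan $R$. For $n\le i\le K$ put
\[
U_i=W(\tau)\,\Ind_{\{\tau<T_i\}}+\gamma_{K-i}(\xi_i)\,\Ind_{\{\tau\ge T_i\}},
\]
so that $U_n=\gamma_{K-n}(\xi_n)$ and $U_K=W(\tau)$. Let $i<K$. On $\{\tau<T_i\}$
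we have $U_{i+1}=U_i$. On the event $\{\tau\ge T_i\}=\{\eta\ge i\}\in\cH_i$,
\[
U_{i+1}=v(Y_i,T_i+R_i)\,\Ind_{\{S_{i+1}>R_i\}}
+\gamma_{K-i-1}(\xi_{i+1})\,\Ind_{\{S_{i+1}\le R_i\}}.
\]
Since $R_i$ is $\cH_i$-measurable, (A2) gives
\[
\bE[U_{i+1}-U_i\mid\cH_i]=\Ind_{\{\tau\ge T_i\}}
\bigl(\kappa_{\gamma_{K-i-1}}(\xi_i,R_i)-\gamma_{K-i}(\xi_i)\bigr)\le0,
\]
with equality if $R_i=r_{K-i}(\xi_i)$. Condition on $\cH_n$ and sum over
$i=n,\dots,K-1$.
\end{proof}

\subsection{Unlimited number of catches}

By Lemma~\ref{le:mono}, the limits $\gamma=\lim_j\gamma_j$ and
$r_\infty=\lim_jr_j$ exist and are Borel. Let $\tau^*_n$ be the stopping time of
the plan $R_i=r_\infty(\xi_i)$, $i\ge n$.

\begin{theorem}\label{th:infinite}
For any stream, any reward and every $n\ge0$:
\begin{itemize}
\item[\rm(i)] $\tau_{n,K}\to\tau^*_n$ a.s.\ as $K\to\infty$, and $\tau^*_n\le t_0$
on $\{T_n\le t_0\}$;
\item[\rm(ii)] for every stopping time $\tau\ge T_n$,
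\[
\bE[W(\tau)\mid\cH_n]\le\gamma(\xi_n)=\bE[W(\tau^*_n)\mid\cH_n]\quad\text{a.s.}
\]
\end{itemize}
\end{theorem}

\begin{proof}
The bound on $\tau^*_n$ is in Lemma~\ref{le:plan}. By (A2), almost surely
$S_{i+1}\ne r_\infty(\xi_i)$ for all $i$. Fix such an outcome, and let $\eta$ be
the index at which $\tau^*_n$ stops. Then
\begin{equation}\label{eq:strict}
r_\infty(\xi_i)>S_{i+1}\quad(n\le i<\eta),\qquad r_\infty(\xi_\eta)<S_{\eta+1}.
\end{equation}
For large $K$, these finitely many strict inequalities remain true with each
$r_\infty(\xi_i)$ replaced by $r_{K-i}(\xi_i)$. So $\tau_{n,K}$ stops at the same
index $\eta$, and
\[
\tau_{n,K}=T_\eta+r_{K-\eta}(\xi_\eta)\to\tau^*_n,\qquad
W(\tau_{n,K})=v(Y_\eta,\tau_{n,K})\to W(\tau^*_n).
\]
The last limit uses the continuity of $v(Y_\eta,T_\eta+\cdot)$ on
$[0,(t_0-T_\eta)^+]$. This proves (i). Now apply Theorem~\ref{th:finite} to
$\tau\wedge T_K$, which equals $\tau$ for large $K$. Letting $K\to\infty$ gives
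(ii) by bounded convergence.
\end{proof}

For the stream~\eqref{eq:second}, take $v((p,s,a),t)=w(p,s\wedge t,a,t)$ for
$t\le t_0$. This is a reward, and $W(t)=Z(\sigma,t)$ for $t\ge\sigma$. We mark the
resulting objects with $\fb$ and put
\[
u(p,s)=\gamma^\fb((p,s,0),s),\qquad J(s)=u(\pi_s,s).
\]
Theorem~\ref{th:infinite} now reads as follows. For a constant $\sigma$ this is
Theorem~2 of~\cite{KS}.

\begin{corollary}\label{co:second}
Let $\sigma\in\cT$. The limit $\tau^{\fb*}_n=\lim_K\tau^\fb_{n,K}$ exists a.s., is
at most $t_0$ on $\{T_n\le t_0\}$, and is optimal among the $\tau\in\cT^\sigma$
with $\tau\ge T_n$. Moreover
$\bE[Z(\sigma,\tau^{\fb*}_n)\mid\cH_n]=\gamma^\fb(\xi_n)$ a.s. In particular,
\begin{equation}\label{eq:reduce}
\bE[Z(\sigma,\tau)\mid\cF_\sigma]\le J(\sigma)
=\bE[Z(\sigma,\tau^{\fb*}_0)\mid\cF_\sigma]\quad\text{a.s. for all }
\tau\in\cT^\sigma .
\end{equation}
\end{corollary}

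To solve the first period, we need only know that $u$ is again a reward.

\begin{lemma}\label{le:cont}
The function $u$ is bounded and Borel, $u\ge-C$, and $u(p,s)=-C$ for $s>t_0$. For
each $p$, the function $u(p,\cdot)$ is continuous on $[0,t_0]$.
\end{lemma}

\begin{proof}
The first sentence follows from~\eqref{eq:rec} and Lemma~\ref{le:mono}. Fix $p$.
For $s\le t_0$, apply Theorem~\ref{th:infinite} to method~3 started from the
constant state $((p,s,0),s)$, with trivial $\cH_0$. This gives
\begin{equation}\label{eq:shift}
u(p,s)=\sup_\theta\bE L_s(\theta),\qquad
L_s(x)=w\bigl(p,s,M^3_{x\wedge(t_0-s)},(s+x)\wedge t_0\bigr),
\end{equation}
where $\theta$ runs over the stopping times of method~3 on its own clock. This
class does not depend on $s$, so
\[
|u(p,s')-u(p,s)|\le\bE\sup_{x\ge0}|L_{s'}(x)-L_s(x)|.
\]
Fix $s$. Almost surely, $M^3$ takes finitely many values on $[0,t_0]$ and is
constant near $t_0-s$. For $s'$ close enough to $s$, the third arguments of $w$ in
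$L_{s'}(x)$ and $L_s(x)$ then agree for all $x$, and the time arguments differ by
at most $|s'-s|$. By uniform continuity on $\{0\le s\le t\le t_0\}$, the supremum
tends to $0$ as $s'\to s$. Bounded convergence completes the proof.
\end{proof}

\section{Construction of the optimal first stopping time}

The first period can be described by a stream in two ways.

\smallskip\noindent\textbf{(I) One rod counts.} This is the case to which the
recursion of~\cite{KS} applies. Suppose that $w$, and hence $u$, depends on
$p=(m_1,m_2,i)$ through $m_1$ only. Take $T_n=T^1_n$ and $Y_n=M^1_{T_n}$, and let
$\cH_0$ be generated by the whole history of rod~2. Then (A2) holds with
$Q(m,t;\cdot)$ the law of $(m+X^1_1,S^1_1)$, and $\cF_t\subset\cG_t$.

\smallskip\noindent\textbf{(II) Both rods count.} Let $w$ be arbitrary. Take
$\cH_0$ trivial and $T_0=0$, and let $T_n$ be the time of the $n$-th catch on
either rod. Put $Y_n=(\pi_{T_n},e_1,e_2)$, where $e_k=T_n-T^k_{N_k(T_n)}$ is the
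age of rod $k$. Then $\cG_t=\cF_t$.

To check (A2), split according to the numbers $n_1+n_2=n$ of catches on the two
rods. Given the first $n_k$ holding times and values of each rod $k$, the event
that these are the first $n$ catches is $\{S^k_{n_k+1}>e_k,\ k=1,2\}$, where
$e_k=(T^1_{n_1}\vee T^2_{n_2})-T^k_{n_k}$. So, given $\cH_n$, the remaining times
$\zeta_1,\zeta_2$ and the next values on the two rods are independent. The values
have laws $H_1,H_2$, and
\[
\bP(\zeta_k>x\mid\cH_n)=\bar F_k(e_k+x)/\bar F_k(e_k).
\]
(At states with $\bar F_k(e_k)=0$, which a.s.\ do not occur, use $\bar F_k(x)$.)
These four variables and $Y_n$ determine $Y_{n+1}$ and
$S_{n+1}=\zeta_1\wedge\zeta_2$, and the conditional law of $S_{n+1}$ has no atoms.

\smallskip
In both cases Lemma~\ref{le:cont} shows that $u$ is a reward, and $W=J$. We mark
the resulting objects with $\fa$. Let $\cF_{[n]}$ be generated by the catches of
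both rods up to and including time $T_n$. In case (I), the next theorem contains
Theorem~4 of~\cite{KS} and the solution of the double stopping problem given
there.

\begin{theorem}\label{th:first}
In each of the cases {\rm(I)} and {\rm(II)}, and for every $n\ge0$:
\begin{itemize}
\item[\rm(i)] the limit $\tau^{\fa*}_n=\lim_K\tau^\fa_{n,K}$ exists a.s., belongs
to $\cT$, and is at most $t_0$ on $\{T_n\le t_0\}$;
\item[\rm(ii)] for every $\sigma\in\cT$ with $\sigma\ge T_n$,
\[
\bE[J(\sigma)\mid\cF_{[n]}]\le\gamma^\fa(\xi_n)
=\bE[J(\tau^{\fa*}_n)\mid\cF_{[n]}]\quad\text{a.s.};
\]
\item[\rm(iii)] it is optimal to change at $\tau^{\fa*}_0$ and then to leave at the
corresponding $\tau^{\fb*}_0$:
\[
\bE Z(\tau^{\fa*}_0,\tau^{\fb*}_0)
=\sup_{\sigma\in\cT}\ \sup_{\tau\in\cT^\sigma}\bE Z(\sigma,\tau)
=\gamma^\fa(\xi_0).
\]
\end{itemize}
In case {\rm(I)} the value is $\gamma^\fa(0,0)$.
\end{theorem}

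\begin{proof}
In case (II), statements (i) and (ii) are Theorem~\ref{th:infinite}. In case (I),
that theorem applies to every $\sigma\in\cT$, because $\cF_t\subset\cG_t$. The
plan defining $\tau^{\fa*}_n$ uses rod~1 only, so Lemma~\ref{le:plan} with trivial
$\cH_0$ shows that $\tau^{\fa*}_n\in\cT$. Finally, $\cF_{[n]}\subset\cH_n$ and
$\xi_n$ is $\cF_{[n]}$-measurable, so conditioning on $\cF_{[n]}$ gives (ii).

By~\eqref{eq:reduce} and (ii), we have
$\bE Z(\sigma,\tau)\le\bE J(\sigma)\le\gamma^\fa(\xi_0)$, and both inequalities are
equalities for the pair in (iii).
\end{proof}

The proof is complete. The following remarks are not used in it. They relate the
statements to the form they take in~\cite{KS}.

\begin{remark}[Other maximizers]\label{re:choice}
Theorem~\ref{th:finite} holds for any Borel maximizers $r_j$. If the resulting
$\tau_{n,K}$ converge a.s., then Theorem~\ref{th:infinite} holds too, with
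$r_\infty=\liminf_jr_j$. Indeed, \eqref{eq:strict} shows that
$\tau_{n,K}\ge T_\eta$ for large $K$, and that $\tau_{n,K}\to\tau^*_n$ along a
subsequence. So the whole sequence tends to $\tau^*_n<T_{\eta+1}$. It eventually
lies in $[T_\eta,T_{\eta+1})$, and $W(\tau_{n,K})\to W(\tau^*_n)$ as before.
\end{remark}

\begin{remark}[Starting at a catch of rod 1]
In case (II), write $T^1_n=T_\nu$. Since $\{\nu=k\}\in\cH_k$, we may apply
Theorem~\ref{th:first} to $\sigma\vee T_k$ on each of these events. Thus
$\tau^{\fa*}_\nu$ is optimal in $\cT\cap\{\sigma\ge T^1_n\}$, with conditional value
$\gamma^\fa(\xi_\nu)$.
\end{remark}

\begin{remark}[The fixed point]
Write~\eqref{eq:rec} as $\gamma_j=\Phi\gamma_{j-1}$. Suprema over $j$ and $r$
commute, so monotone convergence gives $\gamma=\Phi\gamma$. If the holding times
have one distribution function $F$, as in~\eqref{eq:second} and in case (I), then
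$\|\Phi\delta-\Phi\delta'\|\le F(t_0)\|\delta-\delta'\|$ in the supremum norm. So
for $F(t_0)<1$ the convergence $\gamma_j\to\gamma$ is uniform, and $\gamma$ is the
only bounded Borel fixed point.
\end{remark}

\begin{remark}[The hazard rate form]\label{re:hazard}
The recursions of~\cite{KS} are written for
\[
w=\hat g^\fa(m_1)-c^\fa(s)+\hat g^\fb(a)-c^\fb(t-s),\qquad 0\le\hat g^\fb\le G,
\]
with densities for $F_1$ and $F_3$, and they contain integrals of the derivatives
of the costs. Under these conditions, with the derivatives integrable (so that the
costs are absolutely continuous), they are the recursions~\eqref{eq:rec}.
\end{remark}

\begin{proof}[Proof of the remark]
Let $Q(m,t;\cdot)$ be the law of $(m+X,S)$, where $S$ is independent of $X$ and has
distribution function $F$, density $f$ and hazard rate $f/\bar F$. Let
$v(m,t)=g(m)-k(t)$ for $t\le t_0$, with $k$ absolutely continuous, and put
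$\Delta(m)=\bE g(m+X)-g(m)$. For bounded Borel $y$ and $0\le r\le t_0-t$,
integration by parts in $\bar F(r)\,(g(m)-k(t+r))$ gives
\[
\kappa_{v+y}(m,t,r)-v(m,t)=\int_0^r
\Bigl\{f(z)\bigl[\Delta(m)+\bE\,y(m+X,t+z)\bigr]-\bar F(z)\,k'(t+z)\Bigr\}\,dz .
\]
The right side is the function $\phi_y$ of~\cite{KS}. Hence $\gamma_j-v$ is the
function $y_j$ of that paper, and the maximizers are the same.

In the second period, $k(t)$ is $c^\fb(t-s)$ plus a constant. In the first period,
\eqref{eq:shift} gives $k(s)=c^\fa(s)-V(t_0-s)$, where
\[
V(b)=\sup_\theta\bE\bigl[\hat g^\fb(M^3_{\theta\wedge b})-c^\fb(\theta\wedge b)\bigr].
\]
It remains to see that $V$ is absolutely continuous. For $0\le b<b'\le t_0$,
comparing the two pay-offs for the same $\theta$ gives
\[
|V(b')-V(b)|\le G\,\bE[N_3(b')-N_3(b)]+\int_b^{b'}|(c^\fb)'(x)|\,dx .
\]
The renewal function $\bE N_3(b)=\sum_{n\ge1}F_3^{*n}(b)$ is finite, and it is
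absolutely continuous because $F_3$ has a density. So $V$ is absolutely continuous.
\end{proof}

\section{Examples}

In these examples all fish have value $1$ and there are no costs.

\begin{example}[Maximizers must be chosen]\label{ex:ties}
Let $w=0$, so that every waiting time is a maximizer. Take $r_j=0$ for even $j$ and
$r_j=(t_0-t)^+$ for odd $j$. If $T_0<t_0$, then $\tau_{0,K}$ alternates between
$T_0$ and $T_1\wedge t_0$, and has no limit.
\end{example}

\begin{example}[The second rod matters]\label{ex:rods}
Let $w=(m_1+m_2)\wedge1$. It is optimal to keep both rods until $t_0$, and the
value is $1-\bar F_1(t_0)\bar F_2(t_0)$. The recursion that follows rod~1 alone
gives $F_1(t_0)$, which is smaller whenever $F_1(t_0)<1$ and $F_2(t_0)>0$. Such
pay-offs need case (II).
\end{example}

\begin{example}[Bounded derivatives may fail]
Let $t_0=1$, $w=a\wedge1$ and $F_3(t)=\sqrt t/2$ on $[0,4]$. Then $F_3$ has a
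density and $F_3(t_0)<1$. Here $u(p,s)=F_3(1-s)=\sqrt{1-s}/2$, whose derivative is
unbounded. So the derivative bound used in~\cite{KS} does not follow from the
hypotheses made there. Theorem~\ref{th:first} and Remark~\ref{re:hazard} still
apply.
\end{example}

\section{Conclusions}

Both decisions of the angler are solved by one result, Theorem~\ref{th:infinite}.
Its proof needs a bounded reward that is continuous in time between catches, and
holding times without atoms. The last condition cannot simply be dropped. If
$S^3_n=X^3_n=1$, $t_0=2$ and $w=(t-s)\,\Ind_{\{a=0\}}$, then the supremum is $1$
and is not attained. The game between two anglers that is also formulated
in~\cite{KS} has not been considered here.

\begin{thebibliography}{99}

\bibitem{BP} N. B\"auerle and A. Popp, Risk-sensitive stopping problems for
continuous-time Markov chains, arXiv:1610.05922 (2016).

\bibitem{BG} F. A. Boshuizen and J. M. Gouweleeuw, General optimal stopping
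theorems for semi-Markov processes, \emph{Adv. Appl. Probab.} 25 (1993), 825--846.

\bibitem{Br} P. Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics},
Springer, New York, 1981.

\bibitem{Da} M. H. A. Davis, \emph{Markov Models and Optimization}, Chapman \&
Hall, London, 1993.

\bibitem{FS} E. Ferenstein and A. Sieroci\'nski, Optimal stopping of a risk
process, \emph{Applicationes Mathematicae} 24 (1997), 335--342.

\bibitem{Fe} T. S. Ferguson, A Poisson fishing model, in \emph{Festschrift for
Lucien Le Cam}, Springer, New York, 1997.

\bibitem{Gu} U. S. Gugerli, Optimal stopping of a piecewise-deterministic Markov
process, \emph{Stochastics} 19 (1986), 221--236.

\bibitem{Ha} G. W. Haggstrom, Optimal sequential procedures when more than one
stop is required, \emph{Ann. Math. Statist.} 38 (1967), 1618--1626.

\bibitem{KS08} A. Karpowicz and K. Szajowski, Time management in a Poisson fishing
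model, arXiv:0812.3651 (2008).

\bibitem{KS} A. Karpowicz and K. Szajowski, Anglers' fishing problem,
arXiv:1112.2271 (2011).

\bibitem{KQ} M. Kobylanski and M.-C. Quenez, Optimal stopping time problem in a
general framework, \emph{Electron. J. Probab.} 17 (2012), no.~72, 1--28.

\bibitem{KQR} M. Kobylanski, M.-C. Quenez and E. Rouy-Mironescu, Optimal multiple
stopping time problem, \emph{Ann. Appl. Probab.} 21 (2011), 1365--1399.

\bibitem{SDG} B. de Saporta, F. Dufour and K. Gonzalez, Numerical method for
optimal stopping of piecewise deterministic Markov processes, \emph{Ann. Appl.
Probab.} 20 (2010), 1607--1637.

\bibitem{St} N. Starr, Optimal and adaptive stopping based on capture times,
\emph{J. Appl. Probab.} 11 (1974), 294--301.

\bibitem{SW} N. Starr and M. Woodroofe, Gone fishin': Optimal stopping based on
catch times, Technical Report 33, Department of Statistics, University of
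Michigan, 1974.

\bibitem{To} D. M. Topkis, Minimizing a submodular function on a lattice,
\emph{Oper. Res.} 26 (1978), 305--321.

\end{thebibliography}
\end{document}
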